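\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Sym}{Sym}
\let\Pr\relax
\DeclareMathOperator{\Pr}{P}
\newcommand{\um}{\underline{m}}
\newcommand{\tZ}{\tilde Z}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\begin{document}

\title{Identification-Robust Inference via Reflection Invariance\\ in Linear Models with Many Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reflection invariance of the errors permits identification-robust inference with many instruments, but it is lost when control variables are partialled out. We study what remains of it in the linear instrumental variables model when the number of controls $q$ is proportional to the sample size $n$. For controls in general position and $q\ge (n-1)/2$, no exactly similar test based on the residuals has power above twice its level against an alternative with a density. The fraction one half is sharp for normal designs with one instrument. Tests that need not be similar face no such barrier. We construct Anderson--Rubin tests whose level is guaranteed for every sample size, every design and every reflection invariant error distribution, without conditions on moments, heteroskedasticity or the first stage. Under conditions on the design, they attain the asymptotic envelope for weighted average power against homoskedastic normal alternatives, among tests that leave the first stage unrestricted. The conditions admit proportionally many instruments. They cover controls with leverage bounded below $1/4$, arbitrary one-way fixed effects, and normal controls with $q/n$ bounded away from one. The constants in the finite sample critical values are large. Under the same design conditions, a version without these constants controls asymptotic size uniformly over all reflection invariant errors.
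\\
\textit{Keywords}: identification-robust inference, many controls, many instruments, exact tests.\\
\textit{JEL codes}: C12, C26.
\end{abstract}

\section{Introduction}
Identification-robust inference in instrumental variables (IV) models usually starts from the AR statistic of Anderson and Rubin (1949). Boot and Ligtenberg (2023) study its continuous updating version when the number of moment conditions $k$ is proportional to the sample size $n$. They assume that the moment conditions are reflection invariant, meaning that their signs can be changed observation by observation. The statistic is then, conditionally, a quadratic form in independent random signs. This argument needs no moment bounds and no restriction on heteroskedasticity, and redrawing the signs even gives an exact test (Lehmann and Stein, 1949).

Control variables break the argument. Many instruments typically arise from interactions with covariates or from examiners nested in offices, so they come with many controls. The residuals from a regression on these controls are not reflection invariant. Boot and Ligtenberg (2023) allow for $q$ controls under a leverage condition that forces $q=o(n^{1/3})$. Example~\ref{ex:fail} shows that their test can reject a true null with probability tending to one even when $q/n\to0$.

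Two lines of work deal with many controls. The first gives asymptotic results under moment bounds on the errors (Cattaneo et al., 2018; Anatolyev and S{\o}lvsten, 2023; Chao et al., 2023; Mikusheva and Sun, 2024; Koles\'ar et al., 2026). The second restores an exact invariance by fitting the controls more than once. Under symmetry, one changes the signs of estimates or contrasts computed from disjoint sets of observations (Hartigan, 1970; Canay et al., 2017; Halkiewicz, 2026). Under exchangeability, one projects out permuted copies of the controls (Lei and Bickel, 2021; Guan, 2024; Wen et al., 2025). For generic controls, each additional fit costs $q$ degrees of freedom, and none are left once $q\ge n/2$. P\"otscher and Preinerstorfer (2025) instead control size by maximizing critical values over the variances of normal errors. We are not aware of a result that says whether exact validity under symmetry must cost power when $q$ is proportional to $n$.

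In this paper, we answer this question for the linear IV model, which includes linear regression as a special case. Our first result explains the barrier at one half. Exactly similar tests based on the residuals are trivial, up to a term that is odd in the residual vector, if and only if no two nonzero vectors in the residual space have disjoint supports (Theorem~\ref{thm:similar}). This is the condition for real phase retrieval of Balan et al.\ (2006). For controls in general position it reads $q\ge(n-1)/2$, and the power of a similar test is then at most $2\alpha$ against every alternative with a density. For normal designs with one instrument, consistent similar tests exist whenever $q/n$ is bounded below one half (Theorem~\ref{thm:sharp}).

Our main result is that neither the barrier nor the loss of power applies to tests that are only required to have level $\alpha$. We give two explicit AR tests, one for few and one for many instruments. Both have level $\alpha$ in every finite sample, for every design and for all reflection invariant errors (Theorem~\ref{thm:valid}). Under conditions on the design, and for independent errors with bounded moments and variances bounded below, their local power is that of the corresponding infeasible tests that know the error variances (Theorem~\ref{thm:power}). Against homoskedastic normal alternatives they attain the envelope for weighted average power among tests that leave the first stage unrestricted (Theorem~\ref{thm:envelope}). This holds even if the competing tests only have to be valid for heteroskedastic normal errors. For normal controls, the design conditions allow any limit of $q/n$ below one.

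The construction has two new ingredients. The first is an exactly unbiased estimator of the variance of the AR statistic that depends on the residuals only and exists for every design. The second is a bound on the unobserved errors. These cannot be bounded from the residuals, since any vector in the span of the controls can hide in them. We show that under reflection invariance an outlier diagnostic bounds all but a few of them, and also bounds the effect of those few on the residuals. We then spend a small part of the level on this bound, as in Berger and Boos (1994). The aim of combining finite sample validity with asymptotic efficiency follows Romano and Wolf (2000), who treat the mean of a bounded variable.

These results establish what is attainable. The constants in our finite sample critical values are far too conservative for usual sample sizes. Corollary~\ref{cor:screen} gives a version without them, with a guarantee that is asymptotic but uniform over all reflection invariant errors.

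\paragraph*{Structure} Section~\ref{sec:setup} introduces the model. Similar tests are analyzed in Section~\ref{sec:similar}. Section~\ref{sec:valid} constructs the finite sample tests and Section~\ref{sec:power} studies their power. Section~\ref{sec:conclusion} concludes. The proofs are in the appendix.

\paragraph*{Notation} We write $\odot$ for the elementwise product. For a vector $x$, $x^2=x\odot x$, $D_x$ is the corresponding diagonal matrix, $|x|$ is the Euclidean norm and $|x|_\infty$ the maximum norm. The unit vectors are $e_i$. For a matrix $B$, the spectral norm, Frobenius norm and largest absolute row sum are $\|B\|$, $\|B\|_F$ and $\|B\|_\infty$, and $B^+$ is the Moore--Penrose inverse. The $p$-quantile of $\chi^2_k$ is $\chi^2_{k,p}$, and its square root is $\chi_{k,p}$. The positive constants $C$ and $c$ may change from line to line. We write $a_n\lesssim b_n$ if $a_n=O(n^{\epsilon}b_n)$ for every $\epsilon>0$, in probability when $a_n$ is random. The level $\alpha\in(0,1/2)$ is fixed.

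\section{Many controls and invariant errors}

\subsection{Invariance assumptions}\label{sec:setup}
Consider the model
\begin{equation}
y=X\beta+F\gamma+\varepsilon,
\end{equation}
with endogenous regressors $X$, an $n\times q$ matrix of controls $F$ of rank $q<n$, and instruments $Z$. We condition on $F$ and $Z$ and test $H_0\colon\beta=\beta_0$, with $\gamma$ unknown. Linear regression is the case $X=Z$.

\begin{assumption}[Reflection invariance]\label{ass:inv}
The errors $\varepsilon$ have the same distribution as $D_r\varepsilon$, where $r$ consists of independent Rademacher variables that are independent of $\varepsilon$.
\end{assumption}

Equivalently, $\varepsilon$ is distributed as $D_ra$, where the magnitudes $a_i=|\varepsilon_i|$ are independent of $r$ and otherwise arbitrary. They may be dependent and need not have moments. The joint distribution of $X$ and $\varepsilon$ is not restricted further.

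Let $M$ be the projector on $\mathcal L=\{x:F'x=0\}$, with columns $m_i$. Define
\[
y_0=y-X\beta_0,\qquad u=My_0,
\]
so that $u=M\varepsilon$ under $H_0$. Let the $k\ge1$ columns of $\tZ$ be an orthonormal basis for the range of $MZ$. Write $\tilde z_i'$ for the rows of $\tZ$, and let $P=\tZ\tZ'$.

\begin{example}[Treating the residuals as errors]\label{ex:fail}
Take $q=k$ groups of even size $m\ge4$, with group fixed effects as controls. Each group has one instrument, equal to $1$ on half of the group and $-1$ on the other half. Let $\varepsilon\sim N(0,I)$. The continuous updating statistic $u'\tZ(\tZ'D_u^2\tZ)^{-1}\tZ'u$ is a sum of $k$ independent copies of $m\cdot\mathrm{Beta}(1/2,(m-2)/2)$. It has mean $k+k/(m-1)$ and variance at most $2k$. The critical value of Boot and Ligtenberg (2023) is $k+O(\sqrt k)$. Hence the rejection probability tends to one whenever $q/n^{2/3}\to\infty$.
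\end{example}

\subsection{Similar tests under reflection invariance}\label{sec:similar}
A test based on the residuals is a measurable function $\phi\colon\mathcal L\to[0,1]$. It is similar if $\E\phi(M\varepsilon)=\alpha$ whenever Assumption~\ref{ass:inv} holds. Randomization tests that rest on an exact invariance are similar once ties are broken at random.

\begin{theorem}\label{thm:similar}
(a) Suppose that no two nonzero vectors in $\mathcal L$ have disjoint supports. If $\E\phi(M\varepsilon)=\alpha$ for all $\varepsilon\sim N(0,D)$ with $D$ diagonal and positive definite, then
\begin{equation}\label{eq:trivial}
\phi(u)+\phi(-u)=2\alpha\quad\text{for almost every }u\in\mathcal L.
\end{equation}
In particular, the power is at most $2\alpha$ whenever $u$ has a density on $\mathcal L$.

(b) If two such vectors exist, then there is a similar test for which \eqref{eq:trivial} fails.
\end{theorem}
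\begin{proof} See Appendix~\ref{app:similar}. \end{proof}

Call the controls in general position if any $q$ rows of $F$ are linearly independent. A set of observations then supports a nonzero vector of $\mathcal L$ exactly when it has more than $q$ elements. Part (a) therefore applies if and only if $q\ge(n-1)/2$. In that case a similar test that treats $u$ and $-u$ alike, as an AR test does, equals $\alpha$ almost everywhere.

Just below this threshold there are at most two disjoint subsamples with nonzero residuals. Changing their signs gives a randomization distribution with only four points. Nevertheless, averaging over all splits yields a consistent test. For $S\subset\{1,\dots,n\}$, let $M_S$ be the projector on the vectors in $\mathcal L$ with support in $S$. Thus $M_Su$ holds the residuals of the regression on subsample $S$. For a single instrument $Z$, define
\begin{gather}
t_S=Z'M_Su,\qquad \varsigma_S^2=|M_Su|^2+|M_{S^c}u|^2,\qquad \tau_S=\sign(t_S)\,1\{|t_S|>\varsigma_S\log n\},\nonumber\\
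\phi_{\rm sim}=\alpha+(1-\alpha)\,2^{-n}\sum_S\tau_S\tau_{S^c}.
\end{gather}

\begin{theorem}\label{thm:sharp}
Let $k=1$, let $(Z,F)$ have independent standard normal entries, and let $q\le\kappa n$ for some $\kappa<1/2$. On a set of designs with probability tending to one, $\phi_{\rm sim}$ takes values in $[0,1]$ and is similar. On this set its power tends to one against $y_0=Z\theta+F\gamma+\zeta$ if $\E\zeta\zeta'\preceq CI$ and $\sqrt n|\theta|/\log n\to\infty$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:sharp}. \end{proof}

\subsection{Finite sample tests for every design}\label{sec:valid}
We now drop similarity. An observation with $M_{ii}=0$ does not enter $u$ and can be removed, so we assume that $\um=\min_iM_{ii}>0$.

Let $N=M\odot M$ and $p=(P_{11},\dots,P_{nn})'$. For few instruments we use
\begin{equation}
g=\tZ'u,\qquad \hat\Omega=\tZ'D_{N^+u^2}\tZ,
\end{equation}
where $N^+u^2$ is the variance estimator of Hartley et al.\ (1969). For many instruments we use
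\begin{equation}
Q=u'Au,\qquad A=P-MD_\vartheta M,\qquad \vartheta=N^+p.
\end{equation}
This way of removing the diagonal of $P$ is taken from Chao et al.\ (2023) and Mikusheva and Sun (2024). To estimate the variance of $Q$, define a linear operator on symmetric $n\times n$ matrices by
\begin{equation}
[\mathcal G(U)]_{ij}=[NUN]_{ij}+2c_{ij}'Uc_{ij},\qquad c_{ij}=m_i\odot m_j.
\end{equation}
Let $W$ be the solution of $\mathcal G(W)=2A\odot A$ with the smallest Frobenius norm, and set
\begin{equation}
\hat V=(u^2)'W(u^2).
\end{equation}

\begin{lemma}\label{lem:unbiased}
For every design, $A$ has zero diagonal, $\mathcal G$ is self-adjoint with eigenvalues in $[0,3]$, and $W$ exists. Suppose that $u=M\varepsilon$, where the $\varepsilon_i$ are independent with mean zero, variances $s_i$ and finite fourth moments. Then
\[
\E\hat\Omega=\tZ'D_s\tZ=\var(g),\qquad \E\hat V=2\sum_{i,j}A_{ij}^2s_is_j=\var(Q).
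\]
\end{lemma}
\begin{proof} See Appendix~\ref{app:lemmas}. \end{proof}

Unbiasedness is not enough under Assumption~\ref{ass:inv}, because a few errors can dominate the sample. To detect this, fix $\delta\in(0,\alpha/5)$ and let $h=\lceil2\log_2(1/\delta)/\um\rceil$. For a set of observations $H$, let $\Pi_H$ be the projector on the span of $\{m_i:i\in H\}$. Define
\begin{equation}
\Gamma=\max_{|H|\le h}|\Pi_Hu|,\qquad R=\Big(1+2\sqrt{\log(1/\delta)/\um}\Big)\Gamma.
\end{equation}
Here $\Gamma^2$ is the largest drop in the residual sum of squares that can be achieved by deleting $h$ observations.

\begin{lemma}\label{lem:key}
Let $u=MD_ra$ for an arbitrary nonrandom $a$. Let $H$ index the $\min(h,n)$ largest $|a_i|$, and let $b$ be the largest remaining $|a_i|$, or zero if there is none. Write
\[
u=v+w,\qquad v=\sum_{i\in H}r_ia_im_i,\qquad w=\sum_{i\notin H}r_ia_im_i,\qquad \rho=\max(b,|v|).
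\]
Then $\Pr(\rho>R)\le2\delta$.
\end{lemma}
\begin{proof} See Appendix~\ref{app:lemmas}. \end{proof}

We use $R$ to add margins to the usual critical values. The many instrument test $\phi_{\rm many}$ rejects if
\begin{equation}\label{eq:many}
Q>\Phi^{-1}(1-\alpha+5\delta)\,\Big[\max\big\{\hat V+62\delta^{-1}\sqrt n\,\|W\|R^4,\,0\big\}\Big]^{1/2}+10\delta^{-1}\|A\|R^2.
\end{equation}
For the few instrument test, define
\[
\omega=\max_{|H|\le h}\|\Pi_H\tZ\|^2,\qquad \nu^2=\tr[N^+(P\odot P)N^+],\qquad \bar\Omega=\hat\Omega+4\delta^{-1}\nu R^2I_k.
\]
The number $\omega$ is the largest joint leverage of $h$ observations on the instruments, and $\max_iP_{ii}\le\omega\le1$. The test $\phi_{\rm few}$ rejects if $\bar\Omega$ is positive definite and
\begin{equation}\label{eq:few}
(g'\bar\Omega^{-1}g)^{1/2}>\chi_{k,1-\alpha+5\delta}+4\delta^{-1}\omega^{1/4}k^{5/8}R\,\lambda_{\min}(\bar\Omega)^{-1/2}.
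\end{equation}

\begin{theorem}\label{thm:valid}
Under $H_0$ and Assumption~\ref{ass:inv}, $\E\phi_{\rm many}\le\alpha$ and $\E\phi_{\rm few}\le\alpha$ for every $n$, $F$, $Z$ and $\delta\in(0,\alpha/5)$. This remains true if $\Gamma$ and $\omega$ are replaced by upper bounds.
\end{theorem}
\begin{proof} See Appendix~\ref{app:valid}. \end{proof}

Upper bounds can avoid the search over subsets. Note that $|\Pi_Hu|^2=u_H'(M_{HH})^+u_H$. If the nonzero eigenvalues of $M_{HH}$ are at least $\lambda_h$ for all $|H|\le h$, then
\begin{equation}\label{eq:upper}
\Gamma^2\le h|u|_\infty^2/\lambda_h,\qquad \omega\le h\max_iP_{ii}/\lambda_h.
\end{equation}
With one-way fixed effects we can take $\lambda_h=1/(h+1)$. In general we can take $\lambda_h=\um-h\max_{i\ne j}|M_{ij}|$ when this is positive.

\subsection{Power and optimality}\label{sec:power}
From here on $\delta=\alpha/(5\log n)$. Let $\phi^*$ equal $\phi_{\rm few}$ if $k\le n^{1/4}$ and $\phi_{\rm many}$ otherwise. The following assumptions play no role in Theorem~\ref{thm:valid}.

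\begin{assumption}[Controls]\label{ass:controls}
(a) $\um\ge1/C$, (b) $\|N^+\|_\infty\lesssim1$, (c) the nonzero eigenvalues of $\mathcal G$ are at least $1/C$.
\end{assumption}

Part (a) keeps the leverage of the controls away from one. Parts (b) and (c) state that the linear systems for $\vartheta$ and $W$ are well conditioned.

\begin{lemma}\label{lem:designs}
Assumption~\ref{ass:controls} holds (i) for arbitrary controls with $\max_i(1-M_{ii})\le1/4-c$, (ii) for one-way fixed effects with arbitrary group sizes of at least two, and (iii) with probability tending to one for controls with independent standard normal entries and $q\le\kappa n$, for any $\kappa<1$.
\end{lemma}
\begin{proof} See Appendix~\ref{app:designs}. \end{proof}

\begin{assumption}[Instruments]\label{ass:instr}
(a) $\omega\lesssim k/n$, (b) $\|A\|_F^2\ge k/C$.
\end{assumption}

Part (a) is a balance condition, which is void when $k$ is proportional to $n$. By \eqref{eq:upper}, it reduces to $\max_iP_{ii}\lesssim k/n$ in cases (ii) and (iii). Part (b) corresponds to Assumption 2(b) of Boot and Ligtenberg (2023). Since $A=MAM$ has zero diagonal,
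\begin{equation}\label{eq:normA}
\|A\|_F^2=\tr(AP)=k-p'N^+p\ge k\big(1-\|N^+\|\max_iP_{ii}\big).
\end{equation}
Hence (b) follows from the other conditions if $k\le n^{1-c}$. In case (i) it also holds whenever $\max_iP_{ii}\le1/3$.

\begin{assumption}[Local alternatives]\label{ass:alt}
$y_0=\mu+F\gamma+\zeta$, where (a) the $\zeta_i$ are independent with mean zero, variances $s_i\ge1/C$, and $\sup_{n,i}\E|\zeta_i|^j<\infty$ for every $j$, (b) $\mu=P\mu$ is nonrandom, $|\mu|^2=O(\sqrt k)$, $\sum_i\mu_i^4\lesssim1$ and $\max_{|H|\le h}|\Pi_H\mu|\lesssim1$.
\end{assumption}

With a linear first stage that has coefficients $\Theta$ on the instruments, $\mu=MZ\Theta(\beta-\beta_0)$. The last two conditions exclude a signal that is carried by a few observations. The errors need not be symmetric.

\begin{theorem}\label{thm:power}
Let $\Omega=\tZ'D_s\tZ$ and $V=2\sum_{i,j}A_{ij}^2s_is_j$. Under Assumptions~\ref{ass:controls} to \ref{ass:alt}, as $n\to\infty$,
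\[
\E\phi^*=o(1)+\begin{cases}
\Pr\big(\chi^2_k(\mu'\tZ\Omega^{-1}\tZ'\mu)>\chi^2_{k,1-\alpha}\big)&\text{if }k\le n^{1/4},\\[2pt]
\Phi\big(\mu'A\mu/\sqrt V-\Phi^{-1}(1-\alpha)\big)&\text{if }k>n^{1/4},
\end{cases}
\]
where $\chi_k^2(\cdot)$ is a noncentral chi-squared variable.
\end{theorem}
\begin{proof} See Appendix~\ref{app:power}. \end{proof}

Taking $\mu=0$ shows that the null rejection probability tends to $\alpha$ under these conditions, also for skewed errors.

To assess optimality, let $\mathcal T_n$ be the class of tests $\phi(y,X)$ that have level $\alpha$ for all $\gamma$, all $\varepsilon\sim N(0,D)$ with $D$ diagonal, and all conditional distributions of $X$ given $\varepsilon$. It contains every test that is valid under Assumption~\ref{ass:inv}. Define the weighted average power
\[
\mathcal P_t(\phi)=\inf_\gamma\E\phi,\qquad y_0=\mu+F\gamma+\zeta,\quad \mu\sim N(0,t\sigma^2P),\quad \zeta\sim N(0,\sigma^2I).
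\]
Here $\mu$ and $\zeta$ are independent, and $X$ has any given conditional distribution.

\begin{theorem}\label{thm:envelope}
Under Assumptions~\ref{ass:controls} and \ref{ass:instr}, for every $\sigma^2>0$ and every positive sequence $t=O(k^{-1/2})$,
\[
\sup_{\phi\in\mathcal T_n}\mathcal P_t(\phi)-\mathcal P_t(\phi^*)\to0.
\]
Up to $o(1)$, both terms equal $\Pr((1+t)\chi_k^2>\chi^2_{k,1-\alpha})$ if $k\le n^{1/4}$, and $\Phi(t\|A\|_F/\sqrt2-\Phi^{-1}(1-\alpha))$ otherwise.
\end{theorem}
\begin{proof} See Appendix~\ref{app:envelope}. \end{proof}

Consider normal controls with $q/n\to\kappa\in(1/2,1)$ and instruments that satisfy Assumption~\ref{ass:instr}. By Theorem~\ref{thm:similar}, every similar test based on the residuals has $\mathcal P_t=\alpha$. By Theorems~\ref{thm:valid} and \ref{thm:envelope}, a test of level $\alpha$ attains the envelope. Score tests that rely on a model for the first stage are not in $\mathcal T_n$ and can be more powerful.

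The large constants can be traded for an asymptotic guarantee. Let $\phi^\circ$ reject if
\begin{align*}
&\hat\Omega\succ0,\quad g'\hat\Omega^{-1}g>\chi^2_{k,1-\alpha}\quad\text{and}\quad\Gamma^2\le n^{\eta}\lambda_{\min}(\hat\Omega)&&(k\le n^{1/4}),\\
&\hat V>0,\quad Q>\Phi^{-1}(1-\alpha)\hat V^{1/2}\quad\text{and}\quad\Gamma^4\le n^{\eta}\hat V/k&&(k>n^{1/4}).
\end{align*}

\begin{corollary}\label{cor:screen}
Let Assumptions~\ref{ass:controls} and \ref{ass:instr} hold and let $\eta>0$ be sufficiently small. Then $\limsup_n\sup\E\phi^\circ\le\alpha$, where the supremum is over all null distributions that satisfy Assumption~\ref{ass:inv}. Moreover, Theorem~\ref{thm:power} holds for $\phi^\circ$.
\end{corollary}
\begin{proof} See Appendix~\ref{app:power}. \end{proof}

The check on $\Gamma$ cannot be omitted. Take no controls, group indicators as instruments, and three errors of equal magnitude in one group, with all other errors zero. Then $Q/\hat V^{1/2}=\sqrt3>1.645$ with probability $1/4$.

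\section{Conclusion}\label{sec:conclusion}
Partialling out controls in general position leaves no useful similar test based on the residuals once $q\ge(n-1)/2$. Reflection invariance still gives finite sample validity for every design. Under our design conditions, and with an unrestricted first stage, this guarantee costs no first-order weighted average power against homoskedastic normal alternatives. Our results are confined to linear models, the power results require moments, and we report no simulations. Sharper finite sample critical values, score tests and clustered errors remain open.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Anatolyev, S. and S{\o}lvsten, M. (2023). Testing many restrictions under heteroskedasticity. \textit{Journal of Econometrics}, 236.

Anderson, T. W. and Rubin, H. (1949). Estimation of the parameters of a single equation in a complete system of stochastic equations. \textit{Annals of Mathematical Statistics}, 20.

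Balan, R., Casazza, P., and Edidin, D. (2006). On signal reconstruction without phase. \textit{Applied and Computational Harmonic Analysis}, 20.

Bentkus, V. (2005). A Lyapunov-type bound in $\mathbb R^d$. \textit{Theory of Probability and Its Applications}, 49.

Berger, R. L. and Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. \textit{Journal of the American Statistical Association}, 89.

Boot, T. and Ligtenberg, J. W. (2023). Identification- and many moment-robust inference via invariant moment conditions. arXiv:2303.07822.

Canay, I. A., Romano, J. P., and Shaikh, A. M. (2017). Randomization tests under an approximate symmetry assumption. \textit{Econometrica}, 85.

Cattaneo, M. D., Jansson, M., and Newey, W. K. (2018). Inference in linear regression models with many covariates and heteroscedasticity. \textit{Journal of the American Statistical Association}, 113.

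Chao, J. C., Swanson, N. R., and Woutersen, T. (2023). Jackknife estimation of a cluster-sample IV regression model with many weak instruments. \textit{Journal of Econometrics}, 235.

Chen, L. H. Y., Goldstein, L., and Shao, Q.-M. (2011). \textit{Normal Approximation by Stein's Method}. Springer.

de Jong, P. (1987). A central limit theorem for generalized quadratic forms. \textit{Probability Theory and Related Fields}, 75.

Guan, L. (2024). A conformal test of linear models via permutation-augmented regressions. \textit{Annals of Statistics}, 52.

Halkiewicz, S. M. S. (2026). Exact inference in fixed-effect regressions with concentrated identifying variation. arXiv:2608.04839.

Halko, N., Martinsson, P.-G., and Tropp, J. A. (2011). Finding structure with randomness. \textit{SIAM Review}, 53.

Hartigan, J. A. (1970). Exact confidence intervals in regression problems with independent symmetric errors. \textit{Annals of Mathematical Statistics}, 41.

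Hartley, H. O., Rao, J. N. K., and Kiefer, G. (1969). Variance estimation with one unit per stratum. \textit{Journal of the American Statistical Association}, 64.

Koles\'ar, M., Min, P., Wang, W., and Zhang, Y. (2026). Cluster-robust inference for quadratic forms. arXiv:2602.13537.

Lehmann, E. L. and Stein, C. (1949). On the theory of some non-parametric hypotheses. \textit{Annals of Mathematical Statistics}, 20.

Lei, L. and Bickel, P. J. (2021). An assumption-free exact test for fixed-design linear models with exchangeable errors. \textit{Biometrika}, 108.

Mikusheva, A. and Sun, L. (2024). Weak identification with many instruments. \textit{Econometrics Journal}, 27.

Odlyzko, A. M. (1988). On subspaces spanned by random selections of $\pm1$ vectors. \textit{Journal of Combinatorial Theory, Series A}, 47.

O'Donnell, R. (2014). \textit{Analysis of Boolean Functions}. Cambridge University Press.

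P\"otscher, B. M. and Preinerstorfer, D. (2025). Valid heteroskedasticity robust testing. \textit{Econometric Theory}, 41.

Romano, J. P. and Wolf, M. (2000). Finite sample nonparametric inference and large sample efficiency. \textit{Annals of Statistics}, 28.

Wen, K., Wang, T., and Wang, Y. (2025). Residual permutation test for regression coefficient testing. \textit{Annals of Statistics}, 53.

\endgroup

\appendix
\numberwithin{equation}{section}
\section{Proofs}
We repeatedly use that $m_i'm_j=M_{ij}$, $\sum_im_im_i'=M$ and
\begin{equation}\label{eq:N}
x'Nx=\|MD_xM\|_F^2,\qquad 0\preceq N\preceq I.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:similar}}\label{app:similar}
(a) Let $\psi(u)=[\phi(u)+\phi(-u)]/2-\alpha$. It is bounded and even, and $\E\psi(M\varepsilon)=0$ for all the normal laws in the statement. The average of $\psi(MD_rx)$ over $r$ is a bounded function of $x^2$ with mean zero under these laws. By uniqueness of the Laplace transform it vanishes almost everywhere. Hence
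\begin{equation}\label{eq:annih}
\int_{\mathbb R^n}\psi(Mx)f(x)\,dx=0
\end{equation}
for every integrable $f$ that is even in each coordinate.

Consider the map $x\mapsto x^2$ from $\mathcal L\setminus\{0\}$ to $\mathbb R^n\setminus\{0\}$. If $x^2=\tilde x^2$, then $x-\tilde x$ and $x+\tilde x$ have disjoint supports, so $\tilde x=\pm x$. The derivative at $x$ is $d\mapsto2x\odot d$, which is injective on $\mathcal L$ by the same hypothesis. The map is proper, because $\sum_ix_i^2=|x|^2$. It therefore embeds the manifold $(\mathcal L\setminus\{0\})/\{\pm1\}$ as a closed submanifold of $\mathbb R^n\setminus\{0\}$.

It follows that every even, smooth function $\varphi$ with compact support in $\mathcal L\setminus\{0\}$ can be written as $\varphi(x)=\tilde\varphi(x^2)$, with $\tilde\varphi$ smooth and compactly supported on $\mathbb R^n$. Let $f$ be the Schwartz function on $\mathbb R^n$ with Fourier transform $x\mapsto\tilde\varphi(x^2)$. It is even in each coordinate. Its marginal on $\mathcal L$ has as Fourier transform the restriction to $\mathcal L$, which is $\varphi$. By \eqref{eq:annih}, the tempered distribution $\hat\psi$ on $\mathcal L$ annihilates $\varphi$.

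Since $\hat\psi$ is even, it also annihilates odd test functions. Its support is thus contained in $\{0\}$, so $\psi$ is almost everywhere a polynomial. A bounded polynomial is constant, and the constant is zero by \eqref{eq:annih}.

(b) Let $x,\tilde x\in\mathcal L$ be nonzero with disjoint supports, and take $\phi(u)=\alpha+\alpha\sign(x'u)\sign(\tilde x'u)$. Changing the signs of the errors on the support of $x$ reverses the second term, so $\phi$ is similar. It is even and differs from $\alpha$ almost everywhere. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}
Changing the signs of the errors on $S$ reverses $\tau_S$ and leaves $\tau_{S^c}$ unchanged. Hence $\E\phi_{\rm sim}=\alpha$ under the null. Clearly $\phi_{\rm sim}\le1$. Let $S$ be a uniformly drawn subset, with probability $\Pr_S$ and expectation $\E_S$. To obtain $\phi_{\rm sim}\ge0$, we show that $\Pr_S(\tau_S\tau_{S^c}=-1)\le\alpha$ for every $u\ne0$.

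\textit{The design.} Let $\eta=(1/2-\kappa)/5$, and write $F_T$ for the rows of $F$ in $T$. With probability tending to one,
\begin{gather}
F_T'F_T\succeq c_0F'F\quad\text{for all }|T|\ge(\kappa+\eta)n,\label{eq:erasure}\\
|Z|^2\le2n,\qquad\E_S|M_SZ|_\infty^2\le(\log n)^{3/2},\qquad\Pr_S(|M_SZ|^2<\eta n)\le1/n.\label{eq:Zdesign}
\end{gather}
For \eqref{eq:erasure}, we may add columns so that $q=\lceil\kappa n\rceil$. The smallest singular value of an $n'\times q$ standard normal matrix is below $x$ with probability at most $[ex\sqrt{n'}/(n'-q+1)]^{n'-q+1}$ (Halko et al., 2011, Proposition A.3). For $n'\ge(\kappa+\eta)n$ and $x$ a small multiple of $\sqrt n$, this is below $4^{-n}$. A union bound over $T$ and $\|F\|^2\le9n$ give \eqref{eq:erasure}. For \eqref{eq:Zdesign}, note that $M_SZ\sim N(0,M_S)$ given $F$ and $S$. Thus $\E|M_SZ|_\infty^2\le C\log n$, and $\Pr(|M_SZ|^2<\eta n)$ is exponentially small. Now apply Markov's inequality.

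\textit{The scale $\varsigma_S$ is rarely small.} Let $\mathcal A$ consist of the $S$ with $\varsigma_S\le c_1|u|$ and $||S|-n/2|\le\eta n$. It is closed under complements. Suppose that $\Pr_S(\mathcal A)\ge\alpha/4$. By the bounded differences inequality, $S$ is then within Hamming distance $\eta n$ of $\mathcal A$, except with exponentially small probability.

Split the observations into $J\le2/\eta$ blocks of size at most $\eta n$. Starting from a uniform $S_0$, reverse membership one block at a time. This gives uniformly distributed sets $S_0,\dots,S_J=S_0^c$. For large $n$, there is a realization in which all of them are within $\eta n$ of $\mathcal A$. We thus find $T_0,\dots,T_J\in\mathcal A$ with $T_J=T_0^c$ and
\[
|T_j\cap T_{j+1}|\ge(1/2-4\eta)n=(\kappa+\eta)n.
\]
Let $\gamma_j$ be the least squares coefficient of $u$ on $F$ in subsample $T_j$. Its residual on $T_j$ has norm at most $c_1|u|$. Applying \eqref{eq:erasure} to $T_j\cap T_{j+1}$ gives $|F(\gamma_j-\gamma_{j+1})|\le2c_1c_0^{-1/2}|u|$. Since $T_0$ and $T_J$ cover the sample,
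\[
|u|\le|u-F\gamma_0|\le(2+2Jc_0^{-1/2})c_1|u|.
\]
This is false for small $c_1$. Hence $\Pr_S(\varsigma_S\le c_1|u|)\le\alpha/2$ for large $n$, uniformly in $u$.

\textit{The two halves rarely disagree.} If $i\in S$ and $|S|\ge(\kappa+\eta)n+1$, then \eqref{eq:erasure} and the Sherman--Morrison formula give $(M_S)_{ii}\ge c_0/(1+c_0)$. Moreover,
\[
t_S-t_{S\setminus i}=(M_SZ)_i(M_Su)_i/(M_S)_{ii}.
\]
Smaller sets have exponentially small probability, and $|t_S-t_{S\setminus i}|\le|Z||u|$ always holds. By the Efron--Stein inequality and \eqref{eq:Zdesign},
\[
\E_S(t_S-t_{S^c})^2\le4\var_S(t_S)\le2\E_S\sum_{i\in S}(t_S-t_{S\setminus i})^2\le C(\log n)^{3/2}|u|^2.
\]
If $\tau_S\tau_{S^c}=-1$, then $|t_S-t_{S^c}|>2\varsigma_S\log n$. This has probability at most $\alpha/2+C(\log n)^{-1/2}$, which is below $\alpha$ for large $n$.

\textit{Power.} We have $t_S=\theta|M_SZ|^2+O_p(\sqrt n)$ and $\varsigma_S\le|u|\le\sqrt{2n}|\theta|+O_p(\sqrt n)$. By \eqref{eq:Zdesign}, $\tau_S=\tau_{S^c}=\sign(\theta)$ with probability tending to one, jointly over $S$ and $\zeta$. \qed

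\subsection{Proofs of Lemmas~\ref{lem:unbiased} and \ref{lem:key}}\label{app:lemmas}
\begin{proof}[Proof of Lemma~\ref{lem:unbiased}]
If $Nx=0$, then $MD_xM=0$ by \eqref{eq:N}, so $\tZ'D_x\tZ=0$ and $x'p=0$. Hence $p$ is in the range of $N$, and the diagonal of $A$ is $p-N\vartheta=0$. Since $\E u^2=Ns$ and $N(N^+Ns-s)=0$, we also get $\E\hat\Omega=\tZ'D_s\tZ$.

Let $\Sym$ average a four-tensor over the permutations of its indices. For symmetric $U$, define
\[
\mathcal S(U)=\sum_{i,j}U_{ij}\Sym(m_i\otimes m_i\otimes m_j\otimes m_j).
\]
The inner product of the tensors with indices $(i,j)$ and $(l,l')$ is
\[
\big(N_{il}N_{jl'}+N_{il'}N_{jl}+4M_{il}M_{jl}M_{il'}M_{jl'}\big)/6.
\]
Therefore $\mathcal G=3\mathcal S^*\mathcal S$. The tensor $\mathcal S(U)$ is an orthogonal projection of $\sum U_{ij}\,e_i\otimes e_i\otimes e_j\otimes e_j$, so the eigenvalues of $\mathcal G$ lie in $[0,3]$. Since $m_i'Am_j=A_{ij}$,
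\[
3[\mathcal S^*(A\otimes A)]_{ij}=A_{ii}A_{jj}+2A_{ij}^2=2A_{ij}^2.
\]
Thus $2A\odot A$ is in the range of $\mathcal S^*$, which is the range of $\mathcal G$, and $W$ exists.

Let $\kappa_i$ be the fourth cumulant of $\varepsilon_i$. Then
\[
\E u_l^2u_{l'}^2=(Ns)_l(Ns)_{l'}+2\Big(\sum_iM_{li}M_{l'i}s_i\Big)^2+\sum_i\kappa_iN_{li}N_{l'i}.
\]
Summing against $W$ gives $\E\hat V=s'\mathcal G(W)s+\sum_i\kappa_i[NWN]_{ii}$. Because $c_{ii}=Ne_i$, we have $3[NWN]_{ii}=[\mathcal G(W)]_{ii}=0$, and the result follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
If $b=0$, then $u=v$ and $\rho=|\Pi_Hu|\le R$. Otherwise $|H|=h$ and $|a_i|\ge b$ on $H$. We use a quantitative form of the counting argument of Odlyzko (1988).

Select indices from $H$ one at a time. Suppose that $j\le h\um/2$ have been selected, and let $\Pi$ project on the span of the corresponding $m_i$. Then $\sum_{i\in H}|\Pi m_i|^2\le\tr(\Pi M)\le j$. Some $i\in H$ therefore has $|\Pi m_i|^2\le\um/2$, so that $m_i$ is at distance at least $\sqrt{\um/2}$ from this span. Select it. The process yields more than $h\um/2\ge\log_2(1/\delta)$ indices.

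Fix the signs at all other indices. Two different sign patterns at the selected indices give values of $\Pi_Hu$ that are at least $2b\sqrt{\um/2}$ apart, as is seen from the last selected index at which they differ. At most one pattern can thus have $|\Pi_Hu|<b\sqrt{\um/2}$. It follows that $b\le\Gamma\sqrt{2/\um}$ with probability at least $1-\delta$.

Next, condition on $v\ne0$ and put $\bar v=v/|v|$, which is in the range of $\Pi_H$. Then
\[
|v|=\bar v'u-\bar v'w\le\Gamma-\sum_{i\notin H}r_ia_i\bar v_i.
\]
By Hoeffding's inequality this is at most $\Gamma+b\sqrt{2\log(1/\delta)}$ with probability at least $1-\delta$. On the intersection of the two events, $\rho\le R$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:valid}}\label{app:valid}
Condition on the magnitudes $a$ and use the notation of Lemma~\ref{lem:key}. Let $a^0$ equal $a$ outside $H$ and zero on $H$, so that $w=MD_ra^0$. Expectations below are also conditional on $v$, which is independent of $w$. Put $d=u^2-w^2=2v\odot w+v^2$. Then
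\begin{equation}\label{eq:moments}
\E w_j^2\le b^2,\qquad\E w_j^4\le3b^4,\qquad\E|w^2|^2\le3nb^4,\qquad\E|d|^2\le5\rho^4.
\end{equation}
We write $d_W$ for the supremum of the differences in expectation over 1-Lipschitz functions. For random vectors $Y,Y'$, a closed set $\mathcal E$ and $x>0$, the function $\min\{1,\operatorname{dist}(\cdot,\mathcal E)/x\}$ shows that
\begin{equation}\label{eq:ramp}
\Pr(\operatorname{dist}(Y,\mathcal E)>x)\le\Pr(Y'\notin\mathcal E)+d_W(Y,Y')/x.
\end{equation}

\subsubsection{The many instrument test}
\textit{Normal approximation.} Let $B=D_{a^0}AD_{a^0}$, $Q_0=w'Aw=r'Br$ and $V_0=2\|B\|_F^2$. We claim that
\begin{equation}\label{eq:stein}
d_W(Q_0,N(0,V_0))\le9\|B\|\le9b^2\|A\|.
\end{equation}
This is trivial if $B=0$, so rescale to $V_0=1$. It suffices to bound $|\E[Q_0f(Q_0)-f'(Q_0)]|$ for all $f$ with $|f'|\le\sqrt{2/\pi}$ and $|f''|\le2$ (Chen et al., 2011, Lemma 2.4).

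Let $\xi=Br$. Then $Q_0=\sum_ir_i\xi_i$, and neither $\xi_i$ nor $Q_0-2r_i\xi_i$ depends on $r_i$. Averaging over $r_i$ and expanding $f$ around $Q_0$ gives
\[
\big|\E[r_i\xi_if(Q_0)]-2\E[\xi_i^2f'(Q_0)]\big|\le8\E|\xi_i|^3\le8\sqrt3\,\|B\|\E\xi_i^2.
\]
The last step uses $\E\xi_i^4\le3(\E\xi_i^2)^2$ and $\E\xi_i^2\le\|B\|^2$. Moreover, $2|\xi|^2=2r'B^2r$ has mean one and variance at most $8\|B^2\|_F^2\le4\|B\|^2$. The total is at most $(4\sqrt3+2\sqrt{2/\pi})\|B\|$, which proves \eqref{eq:stein}. With $z=\Phi^{-1}(1-\alpha+5\delta)>0$, \eqref{eq:ramp} yields
\begin{equation}\label{eq:ev1}
\Pr\big(Q_0>z\sqrt{V_0}+9\delta^{-1}\|A\|b^2\big)\le\alpha-4\delta.
\end{equation}

\textit{The largest errors.} We have $Q-Q_0=v'Av+2\sum_ir_ia_i^0(Av)_i$. Since $\delta<0.1$, it holds that $1+2\sqrt{2\log(1/\delta)}\le1/\delta$. Hoeffding's inequality therefore gives
\begin{equation}\label{eq:ev2}
\Pr\big(Q-Q_0>\delta^{-1}\|A\|\rho^2\big)\le\delta.
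\end{equation}

\textit{The variance estimator.} Let $\hat V_0=(w^2)'Ww^2$, which has mean $V_0$ by Lemma~\ref{lem:unbiased}. By \eqref{eq:moments},
\[
\E|\hat V-\hat V_0|\le\|W\|\E\big[2|w^2||d|+|d|^2\big]\le13\sqrt n\|W\|\rho^4.
\]
Reversing $r_i$ changes $w^2$ into $w^2-2d_i$, where $d_i=2r_ia_i^0\,m_i\odot(w-r_ia_i^0m_i)$. Half the resulting decrease in $\hat V_0$ is
\[
\Delta_i=4r_ia_i^0\,m_i'(w\odot Ww^2)-4(a_i^0)^2[NWw^2]_i-2d_i'Wd_i.
\]
The Efron--Stein inequality states that $\var(\hat V_0)\le\sum_i\E\Delta_i^2$. We bound the sum of expected squares for each of the three terms.

A polynomial $f$ of degree at most two in $r$ satisfies $\E f^4\le81(\E f^2)^2$ (Bonami's lemma; O'Donnell, 2014, Chapter 9). The first term thus contributes at most
\[
16b^2\sum_j\E\big[w_j^2[Ww^2]_j^2\big]\le16\cdot9\sqrt3\,b^4\E|Ww^2|^2\le749\,n\|W\|^2b^8.
\]
The second contributes at most $48n\|W\|^2b^8$. Jensen's inequality and $\sum_jM_{ij}^2\le1$ give $\E|d_i|^4\le48b^8$, so the third contributes at most $192n\|W\|^2b^8$. As $\sqrt{749}+\sqrt{48}+\sqrt{192}<49$, we conclude that $\E|\hat V-V_0|\le62\sqrt n\|W\|\rho^4$. By Markov's inequality,
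\begin{equation}\label{eq:ev3}
\Pr\big(V_0>\hat V+62\delta^{-1}\sqrt n\|W\|\rho^4\big)\le\delta.
\end{equation}

If $\rho\le R$ and none of the events in \eqref{eq:ev1}--\eqref{eq:ev3} occurs, then \eqref{eq:many} fails. By Lemma~\ref{lem:key}, the rejection probability is at most $2\delta+(\alpha-4\delta)+\delta+\delta=\alpha$.

\subsubsection{The few instrument test}
Let $\Omega_0=\tZ'D_{a^0}^2\tZ$ and $K=N^+(P\odot P)N^+$. Then $\|\tZ'D_{N^+x}\tZ\|_F^2=x'Kx$ and $\tr K=\nu^2$. By \eqref{eq:N}, $\var(x'w^2)\le2b^4|x|^2$. Lemma~\ref{lem:unbiased} and \eqref{eq:moments} now give
\begin{equation}\label{eq:omega}
\E\|\hat\Omega-\Omega_0\|_F\le\big(\tr[K\var(w^2)]\big)^{1/2}+\nu(\E|d|^2)^{1/2}\le4\nu\rho^2.
\end{equation}
Hence $\Omega_0\preceq\hat\Omega+4\delta^{-1}\nu\rho^2I$ with probability at least $1-\delta$.

Let $g_0=\tZ'w=\sum_ir_ia_i^0\tilde z_i$, and suppose $b>0$, since otherwise $g_0=0$. Smooth a 1-Lipschitz function by convolution with $N(0,\tau^2I_k)$. This changes it by at most $\tau\sqrt k$. Three Gaussian integrations by parts bound its fourth derivative in any unit direction by $\sqrt6\tau^{-3}$. Now replace the $r_i$ one at a time by standard normal variables. Three moments match and $\sum_i|\tilde z_i|^4\le\omega k$, so
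\[
d_W(g_0,N(0,\Omega_0))\le2\tau\sqrt k+\tfrac{\sqrt6}{6}b^4\omega k\tau^{-3}\le3b\,\omega^{1/4}k^{5/8}
\]
for $\tau=b\,\omega^{1/4}k^{1/8}$.

Apply \eqref{eq:ramp} to $\mathcal E=\{\Omega_0^{1/2}x:|x|\le\chi_{k,1-\alpha+5\delta}\}$, and note that $|g-g_0|=|\tZ'\Pi_Hv|\le\sqrt\omega\rho$. With probability at least $1-\alpha+4\delta$,
\[
\operatorname{dist}(g,\mathcal E)\le4\delta^{-1}\omega^{1/4}k^{5/8}\rho.
\]
If this holds together with $\rho\le R$ and $\Omega_0\preceq\bar\Omega$, then \eqref{eq:few} fails by the triangle inequality. The rejection probability is therefore at most $\alpha-\delta$. Both parts of the proof use $R$ and $\omega$ only as upper bounds. \qed

\subsection{Proof of Lemma~\ref{lem:designs}}\label{app:designs}
(i) We have $N_{ii}-\sum_{j\ne i}N_{ij}=M_{ii}(2M_{ii}-1)\ge3/8$. Diagonal dominance gives $\|N^{-1}\|_\infty\le8/3$.

Let $T=\sum U_{ij}\Sym(e_i\otimes e_i\otimes e_j\otimes e_j)$. Then $3\|T\|^2\ge\|U\|_F^2$ and $\langle U,\mathcal G(U)\rangle=3\langle T,M^{\otimes4}T\rangle$. Let $L_j$ act as $I-M$ on the $j$th index of a tensor. These are commuting projectors, so $M^{\otimes4}\succeq I-\sum_{j=1}^4L_j$. The tensor $T$ is invariant under $D_r^{\otimes4}$. In $\langle T,L_jT\rangle$ we may therefore replace $I-M$ by the average of $D_r(I-M)D_r$, which is its diagonal part. Thus
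\begin{equation}\label{eq:quarter}
\langle U,\mathcal G(U)\rangle\ge\big[1-4\max_i(1-M_{ii})\big]\|U\|_F^2.
\end{equation}

(ii) Here $\um\ge1/2$ and $N$ is block diagonal. Blocks of size at least three are diagonally dominant with margin at least $2/9$, and all blocks of size two are equal. This gives (b).

The vector $c_{ij}$ is zero if $i$ and $j$ are in different groups, and otherwise it is supported on their group. So $\mathcal G$ is a direct sum of the maps $U_{ll'}\mapsto N_lU_{ll'}N_{l'}$ for distinct groups $l,l'$ and of the operators for single groups. The nonzero eigenvalues of the former are bounded below by the preceding paragraph. For the latter, \eqref{eq:quarter} covers groups of size at least five, and only three other operators occur.

(iii) All statements hold with probability tending to one. With $m=n-q$, we can represent $M=Y(Y'Y)^{-1}Y'$, where $Y$ is an $n\times m$ standard normal matrix with rows $Y_i'$. Let $o_i=Y_i/|Y_i|$. Let $E$ have zero diagonal and off-diagonal entries $E_{ij}=(o_i'o_j)^2-1/m$. Then
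\[
\E E_{ij}^4=O(m^{-4}),\qquad\E[E_{12}E_{23}\mid o_1,o_3]=\frac{2E_{13}}{m(m+2)}.
\]
Separating the terms with four distinct indices gives $\E\tr E^4=O(n^3m^{-4}+n^4m^{-6})\to0$. The matrix with entries $(o_i'o_j)^2$ therefore has smallest eigenvalue at least $1/2$. Since $\|Y\|^2\le9n$ and $\min_i|Y_i|^2\ge m/2$,
\[
x'Nx\ge\|Y\|^{-4}\|Y'D_xY\|_F^2=\|Y\|^{-4}\sum_{i,j}x_ix_j|Y_i|^2|Y_j|^2(o_i'o_j)^2\ge c|x|^2.
\]
Taking $x=e_i$ gives (a).

The off-diagonal part of $m_i$ is rotation invariant and has norm at most one. Hence $\bar m=\max_{i\ne j}|M_{ij}|\le C\sqrt{\log n/n}$. If $Nx=f$, then
\[
M_{ii}^2|x_i|\le|f_i|+\bar m|x|\le(1+C\bar m\sqrt n)|f|_\infty,
\]
which gives (b).

For (c), note that $|c_{ij}|^2\le2\bar m^2$ for $i\ne j$ and that $\sum_{i,j}c_{ij}c_{ij}'=N$. Therefore
\[
\sum_{i\ne j}(c_{ij}'Uc_{ij})^2\le2\bar m^2\tr(UNU)\le2\bar m^2\|U\|_F^2.
\]
The remaining part of $\mathcal G(U)$ is $NUN$ with its diagonal tripled. Thus $\|\mathcal G(U)\|_F\ge(c^2-3\bar m)\|U\|_F$. \qed

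\subsection{Proofs of Theorem~\ref{thm:power} and Corollary~\ref{cor:screen}}\label{app:power}
\subsubsection{The margins}
Assumptions~\ref{ass:controls} and \ref{ass:instr} give $|\vartheta|_\infty\lesssim k/n$ and $\sum_jA_{ij}^2\le2P_{ii}+2|\vartheta|_\infty^2\lesssim k/n$. Consequently,
\begin{equation}\label{eq:rates}
\|A\|\lesssim1,\qquad\|A\odot A\|\lesssim k/n,\qquad\|W\|_F\lesssim k/\sqrt n,\qquad\nu\lesssim k/\sqrt n.
\end{equation}
We need a better bound on $\|W\|$. Since $\sum_j|c_{ij}|^2\le1$, the matrix with entries $c_{ij}'Uc_{ij}$ has absolute row sums at most $\|U\|$. Hence $\|\mathcal G(U)\|\le3\|U\|$. Now expand
\[
W=\tfrac23\sum_{j\ge0}(I-\mathcal G/3)^j(A\odot A).
\]
The $j$th summand has spectral norm at most $2^j\|A\odot A\|$. By Assumption~\ref{ass:controls}(c), it has Frobenius norm at most $(1-c)^j\sqrt n\|A\odot A\|$. Use the first bound for $j\le\frac14\log_2n$ and the second for larger $j$. For some $c>0$, this gives
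\begin{equation}\label{eq:W}
\sqrt n\|W\|=O(kn^{-c}).
\end{equation}

Next, $h=O(\log\log n)$. Fix $\epsilon>0$ and truncate the $\zeta_i$ at $n^\epsilon$. With probability tending to one this changes nothing, and the truncated vector has a mean of norm $o(1)$. Choose an orthonormal basis for the range of each $\Pi_H$, which gives at most $h(n+1)^h$ vectors. Hoeffding's inequality and a union bound yield $\max_H|\Pi_H\zeta|=O_p(n^\epsilon h\sqrt{\log n})$. With Assumption~\ref{ass:alt}(b), we obtain $\Gamma\le R\lesssim1$.

Below, $w=M\zeta$ and $d=u^2-w^2=2\mu\odot w+\mu^2$, so that $\E|d|^2\lesssim\sqrt k$. All moments of the $w_j$ are bounded by Rosenthal's inequality. Passing to subsequences, we treat the two ranges of $k$ separately.

\subsubsection{Many instruments}
Here $V$ is of exact order $k$, and $Q=\mu'A\mu+2\mu'A\zeta+\zeta'A\zeta$. The middle term has variance $\lesssim\sqrt k$, which is $o(V)$. A quadratic form with zero diagonal in independent standardized variables with bounded fourth moments is asymptotically normal if the ratio of its spectral norm to its Frobenius norm vanishes (de Jong, 1987, Theorem 5.2). By \eqref{eq:rates}, $\zeta'A\zeta/\sqrt V\to_dN(0,1)$. The two margins in \eqref{eq:many} are $o_p(k)$ and $o_p(\sqrt k)$. It remains to show that $\hat V-V=o_p(k)$.

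Expand
\[
\hat V=(w^2)'Ww^2+2(\mu^2)'Ww^2+d'Wd+4(\mu\odot w)'Ww^2.
\]
The first term has mean $V$ by Lemma~\ref{lem:unbiased}. The next two have absolute means $\lesssim\sqrt n\|W\|$. The mean of the last is
\[
4\sum_i\E[\zeta_i^3]\,(\mu\odot m_i)'Wm_i^2,
\]
whose absolute value is at most $C|\mu|\|W\|_F\lesssim k^{5/4}n^{-1/2}$ by the Cauchy--Schwarz inequality. Hence $\E\hat V=V+o(k)$.

Replace $\zeta_i$ by an independent copy $\zeta_i+\Delta_i$. With $d_i=2\Delta_i\,m_i\odot u+\Delta_i^2m_i^2$, this changes $\hat V$ by
\[
4\Delta_i\,m_i'(u\odot Wu^2)+2\Delta_i^2[NWu^2]_i+d_i'Wd_i.
\]
The sum over $i$ of the squared changes is at most $Cn\|W\|^2\max(|u|_\infty,|\Delta|_\infty)^8$. The Efron--Stein inequality and \eqref{eq:W} give $\var(\hat V)\lesssim n\|W\|^2$, which is $o(k^2)$.

\subsubsection{Few instruments}
The eigenvalues of $\Omega$ lie in $[1/C,C]$. As in \eqref{eq:omega},
\[
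\|\bar\Omega-\Omega\|+\|\hat\Omega-\Omega\|\lesssim\nu k^{1/4}\lesssim k^{-1/2}n^{-1/16}.
\]
Since $|g|=O_p(\sqrt k)$, we get $(g'\bar\Omega^{-1}g)^{1/2}=|\Omega^{-1/2}g|+o_p(1)$. The margin in \eqref{eq:few} is $\lesssim k^{7/8}n^{-1/4}\le n^{-1/32}$. Also, $\chi_{k,1-\alpha+5\delta}-\chi_{k,1-\alpha}\to0$ uniformly in $k$.

For a sum of independent centered vectors $Y_i\in\mathbb R^k$ with total covariance $I_k$, the normal approximation error over convex sets is at most $Ck^{1/4}\sum_i\E|Y_i|^3$ (Bentkus, 2005). For $Y_i=\Omega^{-1/2}\tilde z_i\zeta_i$ this is at most $Ck^{5/4}\sqrt\omega\to0$. Finally, the densities of the $\chi_k$ distributions are uniformly bounded. So are those of the noncentral ones, which are Poisson mixtures of central ones. The $o_p(1)$ terms therefore do not affect the limit, and Theorem~\ref{thm:power} follows. \qed

\subsubsection{Proof of Corollary~\ref{cor:screen}}
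Fix $\alpha'\in(\alpha,1/2)$, and suppose that $\phi^\circ$ rejects. Let $\eta$ be small, and use the check on $\Gamma$ together with \eqref{eq:rates} and \eqref{eq:W}. For $k>n^{1/4}$, the two margins in \eqref{eq:many} are at most $o(1)\hat V$ and $o(1)\hat V^{1/2}$. For $k\le n^{1/4}$, we have $\hat\Omega\preceq\bar\Omega\preceq(1+o(k^{-1/2}))\hat\Omega$, and the margin in \eqref{eq:few} is $o(1)$.

These $o(\cdot)$ terms depend on the design only. For large $n$, the rejection region of $\phi^\circ$ is therefore contained in that of $\phi^*$ at level $\alpha'$, with the same $\delta$. Apply Theorem~\ref{thm:valid} and let $\alpha'\downarrow\alpha$. Under Assumption~\ref{ass:alt} we showed that $\Gamma\lesssim1$, so the check is passed with probability tending to one and the preceding power calculations apply. \qed

\subsection{Proof of Theorem~\ref{thm:envelope}}\label{app:envelope}
The test $\phi^*$ is scale invariant, so take $\sigma=1$.

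\textit{Reduction to the residuals.} Fix $n$, $\phi\in\mathcal T_n$ and a positive diagonal $D$. Draw $F\gamma\sim N(0,\tau(I-M))$ independently. The average power under this mixture is at least $\mathcal P_t(\phi)$. Let $\bar\phi(y_0)$ be the conditional expectation of $\phi$ given $y_0$ under the mixture. It has level $\alpha$, because the null allows $X$ to have the same conditional distribution given $y_0$.

Under the mixed alternative, $(I-M)y_0\sim N(0,(1+\tau)(I-M))$ is independent of $u$. Integrating it out gives a test based on $u$ with the same power. Now let $\varepsilon\sim N(0,D)$ under the null, with the same distribution for $\gamma$. Given $\varepsilon$, the law of $(I-M)y_0$ is $N((I-M)\varepsilon,\tau(I-M))$. Its total variation distance to the law under the alternative vanishes as $\tau\to\infty$. The test based on $u$ thus has null rejection probability at most $\alpha+o(1)$ as $\tau\to\infty$. Consequently, $\mathcal P_t(\phi)$ is at most the power of the level $\alpha$ Neyman--Pearson test of
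\[
u\sim N(0,MDM)\qquad\text{against}\qquad u\sim N(0,M+tP).
\]

\textit{The upper bound.} For $k\le n^{1/4}$, take $D=I$. The Neyman--Pearson test rejects for large $u'Pu$ and has the stated power.

For $k>n^{1/4}$, take $D=I+tD_\vartheta$, noting that $t|\vartheta|_\infty\to0$. On $\mathcal L$, the two covariance matrices are $\Sigma=MDM$ and $\Sigma+tA$. The eigenvalues $\lambda_j$ of $t\Sigma^{-1/2}A\Sigma^{-1/2}$ satisfy
\[
\sum_j\lambda_j^2=(1+o(1))t^2\|A\|_F^2=O(1),\qquad\max_j\lambda_j^2\Big/\sum_j\lambda_j^2\to0.
\]
The test rejects for large $\sum_j\lambda_jx_j^2/(1+\lambda_j)$, where the $x_j$ are independent centered normal variables with variance $1$ under the null and $1+\lambda_j$ under the alternative. The two means differ by $(1+o(1))\sum_j\lambda_j^2$, and both variances are $(2+o(1))\sum_j\lambda_j^2$. Lyapunov's theorem gives the stated power.

\textit{Attainment.} For $\mu\sim N(0,tP)$,
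\[
|\mu|^2=O_p(\sqrt k),\qquad\E\sum_i\mu_i^4\le3t^2k=O(1),\qquad\max_{|H|\le h}|\Pi_H\mu|=O_p(\log n).
\]
Theorem~\ref{thm:power} holds along every sequence of $\mu$ within such bounds, and hence uniformly over them. We may therefore average its conclusion over $\mu$, with $\Omega=I_k$ and $V=2\|A\|_F^2$.

For $k\le n^{1/4}$, the average is $\Pr((1+t)\chi^2_k>\chi^2_{k,1-\alpha})$. For $k>n^{1/4}$, \eqref{eq:normA} shows that $\mu'A\mu$ has mean $t\|A\|_F^2$, and its variance is at most $2t^2\|A\|_F^2=O(1)$. Thus $\mu'A\mu/\sqrt V=t\|A\|_F/\sqrt2+o_p(1)$. In both cases the upper bound is attained. Finally, $\phi^*\in\mathcal T_n$ by Theorem~\ref{thm:valid}. \qed

\end{document}
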